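\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\te}{\tilde\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,{\rm d}}

\title{H\"older Stability and an Algebraic Convergence Rate for the $p$-Laplace Flux as $p\to1$ with Zero Boundary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
As $p\to1^+$, the dual energy of the $p$-Laplace problem loses control of the flux $|\nabla u|^{p-2}\nabla u$, and error estimates based on this energy degenerate. We prove that the flux nevertheless remains stable. We consider zero Dirichlet data on a bounded convex or $C^2$ domain in $\R^d$, $d\ge2$, exponents $1<p\le2$, and sources of arbitrary sign that are bounded in $L^2$. The flux, measured in $L^1$, is H\"older continuous in $p$ with exponent $1/(12d)$ and in the source, measured in $L^1$, with exponent $1/(6d)$. The constant does not depend on $p$. Thus, for a source in $L^d$, the whole family of fluxes converges at an algebraic rate to a single flow of least maximum norm, and the selected flow depends stably on the source. The proof combines an approximate Kato inequality between solutions with different exponents and a bound on the oscillation of directional derivatives along lines. In the same setting we obtain two a posteriori error bounds that are uniform in $p$: an algebraic one for the residual loss with exact boundary values, and a logarithmic one for the dual variational neural network with a capped exponent.
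\end{abstract}

\section{Introduction}
Let $\Omega\subset\R^d$, $d\ge2$, be a bounded domain that is convex or has a $C^2$ boundary. Given $p\in(1,2]$, $q=\frac p{p-1}$ and $f\in L^2(\Omega)\cap W^{-1,q}(\Omega)$, let $u\in W_0^{1,p}(\Omega)$ be the weak solution of
\begin{equation}\label{problem}
\left\{\begin{aligned}-\nabla\cdot(|\nabla u|^{p-2}\nabla u)&=f&&\text{in }\Omega,\\ u&=0&&\text{on }\partial\Omega.\end{aligned}\right.
\end{equation}
We study the flux $\sigma_p[f]=|\nabla u|^{p-2}\nabla u$, which represents the stress in models of torsional creep and power-law fluids. It is the unique solution of the dual problem
\begin{equation}\label{dual}
\min\Big\{\mathcal J_q(\tau):=\tfrac1q\|\tau\|_{L^q(\Omega)}^q\ :\ -\nabla\cdot\tau=f\Big\}.
\end{equation}

The limit $p\to1^+$ is singular. The potential $u$ may vanish or blow up, while \eqref{dual} turns into the continuous maximal flow problem of Strang \cite{Strang}, in which one minimizes $\|\tau\|_{L^\infty(\Omega)}$. That problem usually has many solutions, since a flow can be changed freely where it is not saturated. For $p$ close to one, such a change has an exponentially small effect on $\mathcal J_q$. Hence the energy does not tell whether $\sigma_p[f]$ converges, or whether a small error in $f$ can change it by order one.

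These questions matter for computation. Hu, Li, Wang, Xu and Zhou \cite{HLWXZ} introduced the dual variational neural network (DVNN), which solves a Poisson problem and then minimizes $\mathcal J_q$ over solenoidal corrections. (Their flux has the opposite sign.) They report accurate results at $p=1.1$. In their analysis, however, the error of the Poisson step is raised to the power $2/q^2$, and the constant depends on $q$. The Poisson residual is a perturbation of the source. A theory that is robust as $p\to1^+$ therefore needs a stability estimate for \eqref{problem} that survives the limit.

The limit of \eqref{problem} was studied by Kawohl \cite{Kawohl}, Cicalese and Trombetti \cite{CT}, and Mercaldo, Segura de Le\'on and Trombetti \cite{MST}. In this theory, a limiting flux is obtained by weak compactness along a subsequence. Backus \cite{Backus} constructs tight forms on closed manifolds in the same way. More is known when $d=2$ and $f=0$, since the flux is then locally the rotated gradient of a $q$-harmonic function; see Xu \cite{Xu}. For $q$-harmonic functions with fixed boundary values, Bungert \cite{Bungert} proved a convergence rate as $q\to\infty$, and Nystr\"om \cite{Nystrom} recently obtained a rate for their gradients. These rates rest on the comparison principle for a scalar stream function, which is not available for $d\ge3$.

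In this work we prove, in every dimension, that
\[
\|\sigma_p[f]-\sigma_{\tilde p}[\tilde f]\|_{L^1(\Omega)}\le C(\Omega)\Big(|p-\tilde p|^{\frac1{12d}}+\|f-\tilde f\|_{L^1(\Omega)}^{\frac1{6d}}\Big)
\]
for $p,\tilde p\in(1,2]$ and sources as above in the unit ball of $L^2(\Omega)$. To our knowledge, this gives the first convergence rate for the flux of \eqref{problem} with a general source, and the first stability estimate for it that is uniform as $p\to1^+$. No sign, symmetry or nondegeneracy is assumed. We do not claim that the exponents are sharp.

The proof compares fluxes across individual hypersurfaces, so that regions of small flux receive the same weight as regions of large flux. We use the sets on which a signed power of $u$ exceeds the corresponding power of $\tilde u$. The change of variable $u\mapsto u^{p-1}$ is, up to a logarithm, the one in Moser's work on inverse mean curvature flow \cite{Moser}, and the comparison is in the spirit of Kuznetsov's error estimate for conservation laws \cite{Kuznetsov}. The main difficulty is that the two powers jump across thin layers, which can overlap and can lie on $\partial\Omega$. We handle them with a test function that also depends on the sizes of the gradients. To pass from hypersurfaces to the volume, we use a second order identity, as in \cite{CM,KZZ}, and a kinetic averaging argument, as in \cite{JP,JV}.

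Section~\ref{sec:results} states the main theorem and derives its consequences for the limit and for neural solvers. Section~\ref{sec:analysis} contains the proof. Section~\ref{sec:examples} explains the restrictions by two examples, and Section~\ref{sec:conclusions} concludes. Two regularity lemmas are proved in the appendix. The letter $C$ denotes a positive constant that depends only on $\Omega$ and may vary from line to line. We write $\|\cdot\|_s$ for the $L^s(\Omega)$ norm, $B$ for the unit ball, $\Omega_r=\{y\in\Omega:{\rm dist}(y,\partial\Omega)>r\}$, $t_\pm=\max\{\pm t,0\}$ and $[t]^s=|t|^s\operatorname{sgn}t$.

\section{Main results and numerical algorithm}\label{sec:results}

\subsection{Stability and the limit $p\to1^+$}

\begin{theorem}\label{thm:main}
Let $\Omega\subset\R^d$, $d\ge2$, be a bounded domain that is convex or of class $C^2$. There exists $C=C(\Omega)$ with the following property. Let $p,\tilde p\in(1,2]$ have conjugate exponents $q,\tilde q$, and let $f\in W^{-1,q}(\Omega)$ and $\tilde f\in W^{-1,\tilde q}(\Omega)$ satisfy $\|f\|_2\le1$ and $\|\tilde f\|_2\le1$. Then the fluxes of problem \eqref{problem} satisfy
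\begin{equation}\label{est:main}
\|\sigma_p[f]-\sigma_{\tilde p}[\tilde f]\|_1\le C\Big(|p-\tilde p|^{\frac1{12d}}+\|f-\tilde f\|_1^{\frac1{6d}}\Big).
\end{equation}
\end{theorem}

Larger sources are covered by the identity $\sigma_p[tf]=t\sigma_p[f]$. By the Sobolev inequality, a source in $L^d(\Omega)$ is admissible for every $p\in(1,2]$.

\begin{corollary}\label{cor:limit}
Let $\Omega$ be as in Theorem~\ref{thm:main} and $f\in L^d(\Omega)$. There is a field $\sigma_1[f]\in L^\infty(\Omega)^d$ such that
\begin{equation}\label{est:rate}
\|\sigma_p[f]-\sigma_1[f]\|_1\le C(p-1)^{\frac1{12d}}\|f\|_2,\qquad 1<p\le2.
\end{equation}
It minimizes $\|\tau\|_\infty$ subject to $-\nabla\cdot\tau=f$, and the convergence holds in $L^s(\Omega)$ for every $s<\infty$. For sources in $L^d(\Omega)$, estimate \eqref{est:main} extends to $p,\tilde p\in[1,2]$.
\end{corollary}
\begin{proof}
By \eqref{est:main}, the fluxes form a Cauchy family in $L^1(\Omega)$. This gives \eqref{est:rate}, the divergence constraint and the last assertion. Testing \eqref{problem} with $u$, we get
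\[
\|\sigma_p[f]\|_q^q\le C\|f\|_d\|\nabla u\|_1\le C\|f\|_d\|\sigma_p[f]\|_q^{q-1}.
\]
Thus $\|\sigma_p[f]\|_q$ is bounded. By H\"older's inequality and Fatou's lemma, $\|\sigma_1[f]\|_\infty\le\liminf_{p\to1}\|\sigma_p[f]\|_q$. Every bounded $\tau$ with $-\nabla\cdot\tau=f$ satisfies $\|\sigma_p[f]\|_q\le|\Omega|^{1/q}\|\tau\|_\infty$, which proves minimality. Convergence in $L^s$ follows by interpolation between $L^1$ and $L^{2s}$.
\end{proof}

\subsection{Residual loss}
A function with zero boundary values solves \eqref{problem} for its own source. Theorem~\ref{thm:main} therefore gives at once the following bound, which applies to physics-informed networks that satisfy the boundary condition exactly.

\begin{corollary}\label{cor:residual}
Let $\Omega$, $p$ and $f$ be as in Theorem~\ref{thm:main}. Let $v\in W_0^{1,p}(\Omega)$ and $\tau=|\nabla v|^{p-2}\nabla v$. If $\|\nabla\cdot\tau+f\|_2\le1$, then
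\[
\|\tau-\sigma_p[f]\|_1\le C\|\nabla\cdot\tau+f\|_1^{\frac1{6d}}.
\]
\end{corollary}

\subsection{Dual variational neural network with a capped exponent}
Let $d=3$. We make one change to the two steps of \cite{HLWXZ}: the exponent in the second loss is not allowed to exceed a prescribed number $\bar q\ge2$. Example~\ref{ex:gap} shows why this is needed. The Poisson residual only has to be small in $L^2(\Omega)$.

\begin{algorithm}[H]
\caption{The DVNN with a capped exponent}\label{alg}
\begin{algorithmic}[1]
\State Train a smooth network $\phi$ to reduce $\|\Delta\phi+f\|_2$.
\State Set $q_*=\min\{q,\bar q\}$ and train a smooth network $\psi$ to reduce $\mathcal J_{q_*}(\nabla\phi+\nabla\times\psi)$.
\State Return $\widehat\sigma=\nabla\phi+\nabla\times\psi$.
\end{algorithmic}
\end{algorithm}

We measure the errors of the two steps by
\[
\mathcal E_{\rm p}=\|\Delta\phi+f\|_2,\qquad
\mathcal E_{\rm s}=\mathcal J_{q_*}(\widehat\sigma)-\min\{\mathcal J_{q_*}(\tau):\nabla\cdot\tau=\Delta\phi\}.
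\]
These quantities include the effects of approximation, sampling and training.

\begin{theorem}\label{thm:dvnn}
Let $d=3$, and let $\Omega$, $p$ and $f$ be as in Theorem~\ref{thm:main}. If $\mathcal E_{\rm p},\mathcal E_{\rm s}\le1$, then the output of Algorithm~\ref{alg} satisfies
\[
\|\widehat\sigma-\sigma_p[f]\|_1\le C\big(\mathcal E_{\rm p}^{1/18}+\mathcal E_{\rm s}^{1/\bar q}+\bar q^{-1/36}\big),
\]
with $C$ independent of $p$ and $\bar q$.
\end{theorem}
\begin{proof}
Let $p_*$ be conjugate to $q_*$ and $\sigma_*=\sigma_{p_*}[-\Delta\phi]$. Since $|p-p_*|\le2/\bar q$ and $\|\Delta\phi\|_2\le2$, Theorem~\ref{thm:main} bounds $\|\sigma_*-\sigma_p[f]\|_1$ by the first and third terms. The field $(\widehat\sigma+\sigma_*)/2$ competes with the minimizer $\sigma_*$. Clarkson's inequality thus gives $\|(\widehat\sigma-\sigma_*)/2\|_{q_*}^{q_*}\le\frac{q_*}2\mathcal E_{\rm s}$. Hence $\|\widehat\sigma-\sigma_*\|_1\le C\mathcal E_{\rm s}^{1/q_*}\le C\mathcal E_{\rm s}^{1/\bar q}$.
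\end{proof}

In particular, fix a small tolerance $t$ and take $\bar q=\log(1/t)/\log\log(1/t)$. If $\mathcal E_{\rm p},\mathcal E_{\rm s}\le t$, then the flux error is at most $C\bar q^{-1/36}$, whatever the value of $p\in(1,2]$. This is an a posteriori statement: it does not assert that training reaches the tolerance.

\section{Convergence analysis}\label{sec:analysis}

It suffices to prove Theorem~\ref{thm:main} for $C^2$ domains and sources in $C^\infty(\overline\Omega)$. Indeed, write $f=\nabla\cdot\tau$ with $\tau\in L^q(\Omega)^d$. A partition of unity, translation and mollification of $\tau$ give smooth sources converging to $f$ in $L^2\cap W^{-1,q}$. For fixed $p$, their fluxes converge in $L^q$. The fluxes also converge when a convex domain is exhausted by smooth convex domains, and for such domains all constants below depend only on $d$, the inradius and the diameter.

For these data, $u\in C^1(\overline\Omega)$ \cite{Lieberman}, $u$ is smooth in $\Omega\cap\{\nabla u\ne0\}$, and $\sigma=\sigma_p[f]$ belongs to $W^{1,2}(\Omega)^d$ \cite{CM}. We use these facts only qualitatively. Throughout the section, $\|f\|_2,\|\tilde f\|_2\le1$. Put
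\[
\eps=p-1,\qquad G=|\nabla u|,\qquad a=|\sigma|=G^\eps,\qquad \nu=\nabla u/G,
\]
with $\nu=0$ where $G=0$. A tilde marks the same quantities for $(\tilde p,\tilde f)$. We also define
\[
K(\tau,z)=|\tau|^{1-\eps}[\tau\cdot z]^\eps,\qquad\text{so that}\qquad K(\sigma,z)=[\nabla u\cdot z]^\eps.
\]
The next two lemmas are proved in Appendix~\ref{append}.

\begin{lemma}\label{lem:energy}
We have $\|a\|_{W^{1,2}(\Omega)}\le C$. Moreover, for all $\ell\in\R$ and $0<\eta\le\frac12$,
\begin{equation}\label{est:area}
\int_\Omega\frac{aG}{\max\{|u-\ell|,\eta^{1/\eps}\}}\dd x\le\frac C\eps\log\frac1\eta.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:lines}
For $0<r<1$,
\begin{align}
\int_{\Omega_r}\int_B\Big|\Big[\frac{u(y+rz)-u(y)}r\Big]^\eps-K(\sigma(y),z)\Big|\dd z\dd y&\le Cr,\label{est:lines}\\
\int_{\Omega_r}\int_B|\sigma(y+rz)-\sigma(y)|\dd z\dd y&\le C\sqrt r.\label{est:shift}
\end{align}
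\end{lemma}

We vary the source and the exponent separately. Let $\delta=\eps-\te$, and define the size $\eta$ of the perturbation in two cases:
\begin{itemize}
\item[(A)] $\delta=0$ and $\eta=\|f-\tilde f\|_1$;
\item[(B)] $f=\tilde f$, $0<\delta\le\te/8$ and $\eta=\sqrt\delta\,\log^2(1/\delta)$.
\end{itemize}
The central step is the following approximate Kato inequality. It says that little of the flux difference crosses any part of a suitable cut of the domain.

\begin{proposition}\label{prop:kato}
Assume {\rm(A)} or {\rm(B)}, with $0<\eta\le\frac12$. For $\ell,\tilde\ell\in\R$, let $U=[u-\ell]^\eps$ and $\tilde U=[\tilde u-\tilde\ell]^{\te}$. There exist $\lambda\in[1-\eta,1]$, a measurable function $\varphi:\Omega\to[0,1]$ and a set $N$ with $|N|\le C\eta^2$ such that:
\begin{enumerate}
\item[{\rm(i)}] for every Lipschitz function $\zeta:\Omega\to[0,1]$ with compact support,
\[
-\int_\Omega\varphi\,(\sigma-\lambda\tilde\sigma)\cdot\nabla\zeta\dd x\le C\eta;
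\]
\item[{\rm(ii)}] $\varphi=1_{\{U>\tilde U\}}$ at every point outside $N$ where $|U-\tilde U|>C_0\eta(1+|U|+|\tilde U|)$.
\end{enumerate}
The constants $C$ and $C_0$ depend only on $\Omega$.
\end{proposition}

\begin{proof}
Write $X_\lambda=\sigma-\lambda\tilde\sigma$. Suppose that $\varphi\in W^{1,2}(\Omega)$ takes values in $[0,1]$ and has a constant trace $\varphi_0$. Testing $-\nabla\cdot X_\lambda=f-\lambda\tilde f$ with $(1-\zeta)\varphi-\varphi_0$ gives
\begin{equation}\label{eq:test}
-\int_\Omega\varphi X_\lambda\cdot\nabla\zeta\dd x\le\|f-\lambda\tilde f\|_1+\int_\Omega(X_\lambda\cdot\nabla\varphi)_-\dd x.
\end{equation}
In case (A), take $\lambda=1$ and $\varphi=T(u-\tilde u)$, with $T:\R\to[0,1]$ Lipschitz and nondecreasing. The last integral vanishes by monotonicity of the $p$-Laplacian. Letting $T$ tend to $1_{(\ell-\tilde\ell,\infty)}$ proves the assertion with $N=\emptyset$.

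In case (B), the first term on the right of \eqref{eq:test} is at most $C\eta$. We construct $\varphi$, compute its gradient, bound the second term for a suitable $\lambda$, and finally check (ii). Set
\[
\theta=\delta/\te\in[\delta,\tfrac18],\qquad L=\log(1/\delta),\qquad h=\delta^{6d+2}.
\]
Note that $(1+\theta)\te=\eps$, $\eta\ge\sqrt\delta$ and $\log(1/\eta)\le L$.

\smallskip\noindent{\it Step 1. The test function.} Define
\[
Y=\max\{|u-\ell|,hG,\eta^{1/\eps}\},\qquad \tilde Y=\max\{|\tilde u-\tilde\ell|,h\tilde G,\eta^{1/\te}\}.
\]
Since $G=a^{1/\eps}$, these positive functions belong to $W^{1,2}(\Omega)\cap C(\overline\Omega)$. By \eqref{est:area},
\begin{equation}\label{eq:M}
M:=\frac{aG}Y+\frac{\tilde a\tilde G}{\tilde Y}\qquad\text{satisfies}\qquad\int_\Omega M\dd x\le\frac{CL}{\te}.
\end{equation}
Let $N=\{Y=hG\}\cup\{\tilde Y=h\tilde G\}$. On the first of these sets $a\ge Y^\eps\ge\eta$, and on the second $\tilde a\ge\eta$. Hence $M\ge\eta/h$ on $N$, and
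\begin{equation}\label{eq:N}
|N|\le\frac{ChL}{\te\eta}\le C\delta^{6d}\le C\eta^2.
\end{equation}
None of $Y,\tilde Y,M,N$ depends on $\lambda$. For $\lambda\in[e^{-\eta},1]$, put $\Lambda=\lambda^{1/\te}$ and
\[
A=Y^\theta(u-\ell),\quad R=Y^{1+\theta},\quad \tilde A=\Lambda(\tilde u-\tilde\ell),\quad\tilde R=\Lambda\tilde Y,\qquad w=\frac{A-\tilde A}{\theta(R+\tilde R)}.
\]
On $\partial\Omega$ we have $s:=|\ell|/Y\le1$ and
\[
\big|A+[\ell]^{1+\theta}\big|=Rs(1-s^\theta)\le\theta R.
\]
If the number $\Lambda\tilde\ell-[\ell]^{1+\theta}$ is nonpositive, it follows that $w\le1$ on all of $\partial\Omega$, and we set $\varphi=\min\{(w-1)_+,1\}$. Otherwise $w\ge-1$ on $\partial\Omega$, and we set $\varphi=\min\{(w+2)_+,1\}$. In both cases $\varphi$ has a constant trace and equals $1_{\{w>0\}}$ where $|w|\ge2$. Its gradient is $\nabla w$ on a subset of $\{|w|<2\}$ and zero elsewhere.

\smallskip\noindent{\it Step 2. The gradient.} On $\{|w|<2\}$, differentiation gives
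\[
\nabla w=\frac{Y^\theta(\nabla u+\theta m\nabla Y)-\Lambda(\nabla\tilde u+\theta w\nabla\tilde Y)}{\theta(R+\tilde R)},\qquad m=\frac{u-\ell}Y-(1+\theta)w,
\]
and $|m|\le4$. Almost everywhere on $\{Y=hG\}$ we have $\nabla Y=Y\nabla a/(\eps a)$. Elsewhere $\nabla Y\in\{0,\pm\nabla u\}$. The same holds for $\tilde Y$. Therefore
\[
\nabla w=\mu\nu-\tilde\mu\tilde\nu+E,\qquad
\mu=\frac{\alpha Y^\theta G}{\theta(R+\tilde R)},\qquad
\tilde\mu=\frac{\tilde\alpha\Lambda\tilde G}{\theta(R+\tilde R)},
\]
where $|\alpha-1|,|\tilde\alpha-1|\le4\theta\le\frac12$ and
\begin{equation}\label{eq:mu}
0\le\mu\le\frac{2G}{\theta Y},\qquad0\le\tilde\mu\le\frac{2\tilde G}{\theta\tilde Y},\qquad |E|\le\frac C{\te\eta}\big(|\nabla a|+|\nabla\tilde a|\big)1_N.
\end{equation}
By Lemma~\ref{lem:energy}, the embedding $W^{1,2}(\Omega)\subset L^{2d/(d-1)}(\Omega)$ and \eqref{eq:N},
\begin{equation}\label{eq:E}
\int_{\{|w|<2\}}|X_\lambda||E|\dd x\le C\delta^{-2}|N|^{\frac1{2d}}\le C\delta.
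\end{equation}
For the main term, $\nu\cdot\tilde\nu\le1$ implies
\begin{equation}\label{eq:D}
X_\lambda\cdot(\mu\nu-\tilde\mu\tilde\nu)\ge D:=(\mu-\tilde\mu)(a-\lambda\tilde a).
\end{equation}

\smallskip\noindent{\it Step 3. The choice of $\lambda$.} Consider a point where $D<0$. There $G$ and $\tilde G$ are both positive.

Suppose first that $G<hY$. If $\mu>\tilde\mu$, then $\mu\le2h/\theta$ by \eqref{eq:mu}. If $\mu<\tilde\mu$, then $\lambda\tilde a<a$, so that $\Lambda\tilde G<G^{1+\theta}\le hR$ and $\tilde\mu\le2h/\theta$. In either event $|D|\le2\delta(a+\tilde a)$.

Suppose next that $G\ge hY$. Then $h\le Y/G\le1/h$, and the identity
\[
\frac\mu{\tilde\mu}=\frac\alpha{\tilde\alpha}\Big(\frac YG\Big)^\theta\Big(\frac a{\lambda\tilde a}\Big)^{1/\te}
\qquad\text{gives}\qquad
\Big|\log\frac\mu{\tilde\mu}-\frac1{\te}\log\frac a{\lambda\tilde a}\Big|\le C\theta L.
\]
The two logarithms have opposite signs because $D<0$. Hence
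\[
\Big|\log\frac\mu{\tilde\mu}\Big|\le C\theta L,\qquad\Big|\log\frac a{\lambda\tilde a}\Big|\le C\delta L.
\]
The first bound and \eqref{eq:mu} yield $|\mu-\tilde\mu|\le CL(G/Y+\tilde G/\tilde Y)$. Since $\delta L\le1$, the second yields $|a-\lambda\tilde a|\le C\delta L\min\{a,\tilde a\}$. Combining the two cases, we obtain
\begin{equation}\label{eq:Dminus}
D_-\le2\delta(a+\tilde a)+C\delta L^2M\,1_{\{a\tilde a>0,\ |\log(a/\tilde a)-\log\lambda|\le C\delta L\}}.
\end{equation}
Now average over $\log\lambda\in[-\eta,0]$. At each point, the indicator has mean at most $C\delta L/\eta$. By \eqref{eq:M}, there is thus a value of $\lambda$ for which the integral of the right side of \eqref{eq:Dminus} is at most
\[
C\delta+C\delta L^2\cdot\frac{\delta L}\eta\cdot\frac L{\te}\le C\delta+\frac{C\delta L^4}\eta\le C\eta.
\]
Together with \eqref{eq:test}, \eqref{eq:E} and \eqref{eq:D}, this proves (i).

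\smallskip\noindent{\it Step 4. Identification of $\varphi$.} Consider a point outside $N$. If $|U|\ge\eta$, then $A=[U]^{1/\te}$ and $R=|A|$. If $|U|<\eta$, then $|A|\le R=\eta^{1/\te}$. Since $|(1\pm2\theta)^{\te}-1|\le C\delta$, in both cases
\[
\big|[A\pm2\theta R]^{\te}-U\big|\le C\eta(1+|U|).
\]
Using also $1-\lambda\le\eta$, we get the same estimate for $\tilde A,\tilde R,\tilde U$. If $w<2$, then $A-2\theta R<\tilde A+2\theta\tilde R$. Applying the increasing map $[\cdot]^{\te}$ gives $U-\tilde U\le C_0\eta(1+|U|+|\tilde U|)$. Likewise, $w>-2$ gives the same upper bound for $\tilde U-U$. This proves (ii).
\end{proof}

The cut through a point where $\sigma\ne\tilde\sigma$ must be crossed by $\sigma-\tilde\sigma$. The reason is the following vector inequality, whose constant does not depend on $\eps$.

\begin{lemma}\label{lem:vector}
Let $\tau,\tilde\tau\in\R^d$, $\kappa=|\tau-\tilde\tau|>0$ and $\gamma=\kappa/(|\tau|+|\tilde\tau|)\le1$. Choose orthonormal coordinates in which $\tau-\tilde\tau=\kappa e_1$ and $\tau\in\operatorname{span}\{e_1,e_2\}$. If $z\in B$, $z_1\ge\frac14$ and $|z_2|\le\gamma/32$, then
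\[
K(\tau,z)-K(\tilde\tau,z)\ge\kappa\gamma/12.
\]
\end{lemma}
\begin{proof}
Write $\tau=se_1+te_2$ and $\tilde\tau=\tilde se_1+te_2$, so that $s-\tilde s=\kappa$. Replacing $(\tau,\tilde\tau)$ by $(-\tilde\tau,-\tau)$ leaves the assertion unchanged. We may therefore assume $s\ge\kappa/2$. Since $|tz_2/z_1|\le\kappa/8$, we have $K(\tau,z)\ge\tau\cdot z\ge3\kappa/32$. This suffices if $\tilde\tau\cdot z\le0$.

Otherwise $\tilde s>-\kappa/8$, and
\[
|\tau|-|\tilde\tau|=\gamma(s+\tilde s)\ge\tfrac34\kappa\gamma,\qquad \tau\cdot z-\tilde\tau\cdot z\ge\tfrac14\kappa.
\]
The function $(x,y)\mapsto x^{1-\eps}y^\eps$ is concave and homogeneous of degree one on the positive quadrant, hence superadditive. Thus $K(\tau,z)-K(\tilde\tau,z)\ge(\frac34\kappa\gamma)^{1-\eps}(\frac14\kappa)^\eps\ge\kappa\gamma/4$.
\end{proof}

\begin{proposition}\label{prop:volume}
In cases {\rm(A)} and {\rm(B)}, we have $\|\sigma-\tilde\sigma\|_1\le C\eta^{1/(6d-3)}$.
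\end{proposition}
\begin{proof}
By Lemma~\ref{lem:energy}, we may assume $0<\eta\le\frac12$. Put $X=\sigma-\tilde\sigma$ and $r=\eta^{2/(2d-1)}$, so that
\begin{equation}\label{eq:r}
\eta\le r<1,\qquad\eta/r\le\eta r^{1-d}=\sqrt r.
\end{equation}

\smallskip\noindent{\it Step 1. The local error.} For $y\in\Omega_r$ and $z\in B$, let
\[
W=r^{-\eps}[u(y+rz)-u(y)]^\eps,\qquad\tilde W=r^{-\eps}[\tilde u(y+rz)-\tilde u(y)]^{\te}.
\]
Define $\omega(y)=\int_Be(y,z)\dd z$, where
\begin{align*}
e(y,z)={}&|W-K(\sigma(y),z)|+|\tilde W-K(\tilde\sigma(y),z)|+C_0\eta\big(r^{-1}+|W|+|\tilde W|\big)\\
&+|X(y+rz)-X(y)|+\eta\,\tilde a(y+rz).
\end{align*}
Apply Lemma~\ref{lem:lines} to both solutions. For $\tilde u$, the lemma has $\te$ in place of $\eps$, both in the power of $r$ and in $K$. Changing these exponents costs at most $C\eta$, because $r^{-\delta}-1\le C\eta$ and
\[
\int_B\big||z_1|^\eps-|z_1|^{\te}\big|\dd z\le\delta\int_B\big|\log|z_1|\big|\dd z\le C\delta.
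\]
Using Lemma~\ref{lem:energy} and \eqref{eq:r} for the remaining terms, we obtain
\begin{equation}\label{eq:omega}
\int_{\Omega_r}\omega\dd y\le C\sqrt r.
\end{equation}

\smallskip\noindent{\it Step 2. The flux through a slab.} Fix $y\in\Omega_r$ with $X(y)\ne0$. Take $\kappa$, $\gamma$ and the coordinates of Lemma~\ref{lem:vector} for the pair $\sigma(y),\tilde\sigma(y)$. Take $\lambda,\varphi,N$ from Proposition~\ref{prop:kato} with $\ell=u(y)$ and $\tilde\ell=\tilde u(y)$. Write $z=(z_1,z_2,z'')$, omitting $z''$ when $d=2$, and let
\[
Z^\pm=\{z:\tfrac14\le\pm z_1\le\tfrac12,\ |z_2|\le\gamma/32,\ |z''|\le\tfrac12\}\subset B.
\]
If $z\in Z^\pm$ and $e(y,z)<\kappa\gamma/12$, then Lemma~\ref{lem:vector} and the oddness of $K$ in $z$ give
\[
\pm(W-\tilde W)>C_0\eta\big(r^{-1}+|W|+|\tilde W|\big).
\]
Multiply by $r^\eps$ and use $r^{\eps-1}\ge1$. By Proposition~\ref{prop:kato}(ii), $\varphi(y+rz)$ equals one on $Z^+$ and zero on $Z^-$, except on a set of $z$ of measure at most
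\begin{equation}\label{eq:bad}
\frac{12\omega(y)}{\kappa\gamma}+\frac{|N|}{r^d}\le\frac{12\omega(y)}{\kappa\gamma}+C\sqrt r.
\end{equation}
Choose the cutoff $\zeta(y+rz)=\xi(z)$, where
\[
\xi(z)=\min\{1,(2-4|z_1|)_+\}\,(1-32|z_2|/\gamma)_+\,(1-2|z''|)_+.
\]
Then $|\nabla\xi|\le C/\gamma$ and $|\partial_1\xi|\le4$. The derivative $\partial_1\xi$ is supported in $Z^+\cup Z^-$, and $-\int_{Z^+}\partial_1\xi\dd z=c_d\gamma$ with $c_d>0$. Since $X(y)=\kappa e_1$ and $|X_\lambda(y+rz)-X(y)|\le e(y,z)$, Proposition~\ref{prop:kato}(i) and \eqref{eq:bad} yield
\begin{align*}
C\eta r^{1-d}&\ge-\int_B(\varphi X_\lambda)(y+rz)\cdot\nabla\xi\dd z\\
&\ge-\kappa\int_B\varphi(y+rz)\,\partial_1\xi\dd z-\frac{C\omega(y)}\gamma
\ge c_d\kappa\gamma-\frac{C\omega(y)}\gamma-C\kappa\sqrt r.
\end{align*}
Multiplying by $\gamma\le1$, we arrive at
\begin{equation}\label{eq:pointwise}
\frac{|X|^3}{(a+\tilde a)^2}\le C\omega+C\sqrt r\,(1+|X|)\qquad\text{in }\Omega_r,
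\end{equation}
where the left side is read as zero if $X=0$.

\smallskip\noindent{\it Step 3. Integration.} The left side of \eqref{eq:pointwise} is at most $a+\tilde a$. By Lemma~\ref{lem:energy}, its integral over $\Omega\setminus\Omega_r$ is at most $C|\Omega\setminus\Omega_r|^{1/2}\le C\sqrt r$. Hence \eqref{eq:omega} and H\"older's inequality give
\[
\|X\|_1^3\le\|a+\tilde a\|_1^2\int_\Omega\frac{|X|^3}{(a+\tilde a)^2}\dd y\le C\sqrt r=C\eta^{\frac1{2d-1}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Case (A) of Proposition~\ref{prop:volume} gives \eqref{est:main} when $p=\tilde p$. By the triangle inequality, it remains to treat $f=\tilde f$ and $\te<\eps$. In case (B), the proposition gives the bound $C\delta^{1/(12d)}$, since the strict inequality $\frac1{12d-6}>\frac1{12d}$ absorbs the logarithm. In general, put $\eps_k=\max\{(8/9)^k\eps,\te\}$. Any two distinct consecutive exponents fall under case (B), and $\eps_k-\eps_{k+1}\le(8/9)^k(\eps-\te)$. Summing the resulting geometric series completes the proof.
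\end{proof}

\section{Examples and discussions}\label{sec:examples}

The first example is the radial test problem of \cite{HLWXZ}, up to a factor. It shows that the dual loss cannot control the flux uniformly in $p$ without a cap.

\begin{example}\label{ex:gap}
Let $\Omega=B\subset\R^3$ and $f=3$, so that $\sigma_p[f]=-x$ for every $p$. Fix a smooth field $\psi$ supported in $\{|x|<\frac14\}$ with $0<\|\nabla\times\psi\|_\infty\le\frac14$, and let $\tau=-x+\nabla\times\psi$.
\end{example}

The field $\tau$ satisfies the divergence constraint exactly, and $|\tau|\le\frac12$ on the support of $\psi$. Therefore
\[
\mathcal J_q(\tau)-\mathcal J_q(\sigma_p[f])\le2^{-q},\qquad\mathcal J_q(\sigma_p[f])=\frac{4\pi}{q(q+3)}.
\]
The absolute and relative gaps tend to zero as $p\to1^+$, while the flux error stays fixed. Thus a bound in terms of $\mathcal E_{\rm s}$ must require a gap that is exponentially small in the exponent of the loss, as Theorem~\ref{thm:dvnn} does. This is a weakness of the loss alone: by Theorem~\ref{thm:main}, the dependence on the source has a H\"older modulus independent of $p$.

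The second example explains why we fix the boundary data at zero.

\begin{example}\label{ex:boundary}
Let $f=0$ and prescribe the boundary values $g_n=e^{-n}x_1$, $n\ge1$.
\end{example}

The solution is $g_n$ and the flux is $e^{-n(p-1)}e_1$. For $p=1+1/n$ and $\tilde p=1+1/(2n)$, the fluxes differ by $e^{-1/2}-e^{-1}$, although $p-\tilde p\to0$. So there is no modulus of continuity in $p$ that is uniform over boundary data bounded in $C^k$, for any $k$. A rate for a fixed nonzero datum is not excluded, and we do not address it.

\section{Conclusions}\label{sec:conclusions}
For zero boundary data on bounded convex or $C^2$ domains, the $p$-Laplace flux depends H\"older continuously on the exponent and on an $L^2$-bounded source, uniformly as $p\to1^+$. For sources in $L^d$, the limit selects one optimal flow and is reached at an algebraic rate. This gives error bounds for neural solvers whose constants do not depend on $p$. The sharp exponents remain open, as does an a priori bound that is algebraic in the network size and uniform in $p$.

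\appendix
\section{Proofs of Lemmas \ref{lem:energy} and \ref{lem:lines}}\label{append}

Where $G>0$, let $S=D^2u/G$ and $P=I-\nu\otimes\nu$. Then $D\sigma=a(P+\eps\nu\otimes\nu)S$ and $\nabla a=\eps aS\nu$. Since $\eps\le1$,
\begin{equation}\label{eq:Q}
Q:=\sum_{i,j}\partial_i\sigma_j\,\partial_j\sigma_i=a^2\big(|PSP|^2+2\eps|PS\nu|^2+\eps^2(\nu\cdot S\nu)^2\big)\ge a^2|PSP|^2+|\nabla a|^2.
\end{equation}
Almost everywhere on $\{G=0\}$, both $Q$ and $\nabla a$ vanish.

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
Testing \eqref{problem} with the truncation of $u/k$ to $[-1,1]$ gives $k^{-1}\int_{\{|u|<k\}}G^p\dd x\le\|f\|_1$. At a boundary point where $G>0$, the set $\{|u|<k\}$ contains a segment of the inner normal of length $(1+o(1))k/G$ as $k\to0$. Fatou's lemma in normal coordinates therefore yields
\begin{equation}\label{eq:boundary}
\|a\|_{L^1(\partial\Omega)}\le\|f\|_1\le C.
\end{equation}
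By the Poincar\'e inequality with a boundary term, $\|a\|_2\le C(1+\|\nabla a\|_2)$.

The field $\sigma$ belongs to $W^{1,2}(\Omega)^d$ and has zero tangential trace. For such fields, the integration by parts formula \cite[Theorem 3.1.1.1]{Grisvard} reads
\[
\int_\Omega Q\dd x=\int_\Omega(\nabla\cdot\sigma)^2\dd x-\int_{\partial\Omega}H|\sigma|^2\dd s,
\]
where $H$ is the sum of the principal curvatures. If $\Omega$ is convex, then $H\ge0$ and the boundary term can be dropped. Otherwise, compactness of the trace gives, for every $t>0$,
\[
\|a\|_{L^2(\partial\Omega)}^2\le t\|a\|_{W^{1,2}(\Omega)}^2+C(t,\Omega)\|a\|_{L^1(\partial\Omega)}^2,
\]
and the boundary term is absorbed by \eqref{eq:Q} and \eqref{eq:boundary}. In both cases,
\begin{equation}\label{eq:Qbound}
\int_\Omega Q\dd x+\|a\|_{W^{1,2}(\Omega)}^2\le C.
\end{equation}

Extend $a$ to a function $\bar a$ with $\|\bar a\|_{W^{1,2}(\R^d)}\le C$. The mean value theorem along a line to the boundary gives $|u(x)|^\eps\le C\sup_t|\bar a(x+te_1)|$ for almost every $x$. The one-dimensional Sobolev inequality then implies $\||u|^\eps\|_2\le C$. Finally, test \eqref{problem} with
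\[
v=\int_0^u\frac{{\rm d}t}{\max\{|t-\ell|,\eta^{1/\eps}\}}.
\]
Among intervals of length $|u|$, this integrand has the largest integral on the one centered at $\ell$. Hence
\[
|v|\le2+2\log^+\frac{|u|}{\eta^{1/\eps}}\le2+\frac2\eps\Big(|u|^\eps+\log\frac1\eta\Big).
\]
The left side of \eqref{est:area} equals $\int_\Omega fv\dd x$, and the estimate follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lines}]
Let $j(x,z)=K(\sigma(x),z)=[\nabla u(x)\cdot z]^\eps$. It is continuous, and smooth where it is nonzero. Set $k=|z\cdot\nabla_xj|$ on $\{j\ne0\}$ and $k=0$ elsewhere. Splitting $z\in B$ into its components along and across $\nu$, we find on $\{j\ne0\}$ that
\[
k=\eps a|\nu\cdot z|^{\eps-1}|z\cdot Sz|\le\eps|\nu\cdot z|^{\eps-1}a|PSP|+2|\nabla a|.
\]
The singular factor is integrable uniformly in $\eps$:
\begin{equation}\label{eq:kernel}
\int_B\eps|z_1|^{\eps-1}\dd z\le C.
\end{equation}
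Thus $\int_Bk\dd z\le C\sqrt Q$. The oscillation of a continuous function on an interval is at most the integral of the modulus of its derivative outside its zero set, provided it is $C^1$ there. Using \eqref{eq:Qbound}, we deduce
\begin{equation}\label{eq:kinetic}
\int_{\Omega_r}\int_B\sup_{0\le t\le r}|j(y+tz,z)-j(y,z)|\dd z\dd y\le r\int_\Omega\int_Bk\dd z\dd x\le Cr.
\end{equation}
By the mean value theorem, $[(u(y+rz)-u(y))/r]^\eps=j(y+tz,z)$ for some $t\in(0,r)$. This proves \eqref{est:lines}.

For \eqref{est:shift}, extend $\sigma$ and $j$ by zero outside $\Omega$. Fix a nonzero radial function $\chi\in C_c^\infty(B)$ with $\chi\ge0$, and put $\Phi_x(z)=\chi(z)j(x,z)z$. By rotational symmetry,
\[
\int_B\Phi_x(z)\dd z=b_\eps\sigma(x),\qquad b_\eps=\int_B\chi|z_1|^{1+\eps}\dd z\ge\int_B\chi z_1^2\dd z>0.
\]
For $0<\rho<1$, define
\[
F(y)=\int_B\Phi_{y+\rho z}(z)\dd z=\rho^{-d}\int_\Omega\Phi_x\Big(\frac{x-y}\rho\Big)\dd x.
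\]
Then $\|F-b_\eps\sigma\|_{L^1(\R^d)}\le C\rho$. On $\Omega_\rho$ this follows from \eqref{eq:kinetic}. On the complement it follows from $\int_{\Omega\setminus\Omega_{2\rho}}a\dd x\le C\rho\|a\|_{W^{1,1}(\Omega)}$. Moreover, \eqref{eq:kernel} gives $\|\nabla\Phi_x\|_{L^1(\R^d)}\le Ca(x)$, so that $\|\nabla F\|_{L^1(\R^d)}\le C/\rho$. Consequently, for every $z\in B$,
\[
\|\sigma(\cdot+rz)-\sigma\|_{L^1(\R^d)}\le C(\rho+r/\rho).
\]
The choice $\rho=\sqrt r$ proves \eqref{est:shift}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Backus} A. Backus, \emph{An $\infty$-Laplacian for differential forms, and calibrated laminations}, arXiv:2404.02215, 2024.
\bibitem{Bungert} L. Bungert, \emph{The convergence rate of $p$-harmonic to infinity-harmonic functions}, Comm. Partial Differential Equations, 48 (2023).
\bibitem{CM} A. Cianchi and V. G. Maz'ya, \emph{Second-order two-sided estimates in nonlinear elliptic problems}, Arch. Ration. Mech. Anal., 229 (2018), pp. 569--599.
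\bibitem{CT} M. Cicalese and C. Trombetti, \emph{Asymptotic behaviour of solutions to $p$-Laplacian equation}, Asymptot. Anal., 35 (2003), pp. 27--40.
\bibitem{Grisvard} P. Grisvard, \emph{Elliptic Problems in Nonsmooth Domains}, Pitman, Boston, 1985.
\bibitem{HLWXZ} T. Hu, G. Li, F. Wang, Y. Xu, and Z. Zhou, \emph{Dual variational neural network for the $p$-Laplace problem}, arXiv:2605.28291, 2026.
\bibitem{JP} P.-E. Jabin and B. Perthame, \emph{Compactness in Ginzburg--Landau energy by kinetic averaging}, Comm. Pure Appl. Math., 54 (2001), pp. 1096--1109.
\bibitem{JV} P.-E. Jabin and L. Vega, \emph{A real space method for averaging lemmas}, J. Math. Pures Appl., 83 (2004), pp. 1309--1351.
\bibitem{Kawohl} B. Kawohl, \emph{On a family of torsional creep problems}, J. Reine Angew. Math., 410 (1990), pp. 1--22.
\bibitem{KZZ} H. Koch, Y. R.-Y. Zhang, and Y. Zhou, \emph{An asymptotic sharp Sobolev regularity for planar infinity harmonic functions}, J. Math. Pures Appl., 132 (2019), pp. 457--482.
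\bibitem{Kuznetsov} N. N. Kuznetsov, \emph{Accuracy of some approximate methods for computing the weak solutions of a first-order quasi-linear equation}, USSR Comput. Math. Math. Phys., 16 (1976), pp. 105--119.
\bibitem{Lieberman} G. M. Lieberman, \emph{Boundary regularity for solutions of degenerate elliptic equations}, Nonlinear Anal., 12 (1988), pp. 1203--1219.
\bibitem{MST} A. Mercaldo, S. Segura de Le\'on, and C. Trombetti, \emph{On the behaviour of the solutions to $p$-Laplacian equations as $p$ goes to 1}, Publ. Mat., 52 (2008), pp. 377--411.
\bibitem{Moser} R. Moser, \emph{The inverse mean curvature flow and $p$-harmonic functions}, J. Eur. Math. Soc., 9 (2007), pp. 77--83.
\bibitem{Nystrom} K. Nystr\"om, \emph{Uniform interior estimates for $p$-harmonic gradients}, arXiv:2612.26771, 2026.
\bibitem{Strang} G. Strang, \emph{Maximal flow through a domain}, Math. Programming, 26 (1983), pp. 123--143.
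\bibitem{Xu} K. Xu, \emph{Infinity-harmonic functions and inverse mean curvature flow clusters}, arXiv:2607.06698, 2026.
\end{thebibliography}
\end{document}
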